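\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}

{\bf A SHORT COUNTEREXAMPLE TO THE HYPOTHESIS}\\

\vspace{3mm}

{\bf OF LIGHT TAIL FOR THE MAXIMUM}\\

\vspace{3mm}

{\bf OF A CONTINUOUS RANDOM PROCESS.}\\

\vspace{5mm}

{\sc Abstract.}

\end{center}

We give a short elementary proof of the theorem of Ostrovsky and Sirota that a continuous centered process
with light-tailed values may have a heavy-tailed maximum. Given any Young function $\Phi,$ we cut the function $1/x$
into pieces of small Orlicz norm. The pieces form a centered process on a compact set, continuous both pathwise
and in $Or(\Phi),$ whose maximum modulus is not even integrable.

\section{Notations. Statement of problem.}

In 2008 Ostrovsky \cite[Section 4]{O} proposed the following hypothesis $H,$ which we state in the
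centered form considered in \cite{OS1}. The terms are defined at the end of this section.

\vspace{2mm}

{\it Let $\theta(t), \ t \in T,$ be a separable centered random field with almost surely bounded paths, and let
$\Phi, \Psi$ be Young functions with $\Psi \ll \Phi.$ Then the condition
\begin{equation}\label{values}
\sup_{t \in T} \|\theta(t)\|_{Or(\Phi)} < \infty
\end{equation}
implies}
\begin{equation}\label{max}
\Big\| \sup_{t \in T} |\theta(t)| \Big\|_{Or(\Psi)} < \infty.
\end{equation}

The implication is known for Gaussian fields and under entropy or generic chaining conditions; see the
references in \cite{O}, \cite{OS1}.

Ostrovsky and Sirota \cite{OS1} showed that it fails in general, even when $T$ is a compact metric space and
$\theta$ is continuous both almost surely and in $Or(\Phi).$ They give one construction for an infinite
measure and another for a probability measure. The second uses rescaled copies of $\sqrt{|\log x|},$
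a theorem of Pisier for continuity, the asymptotics of the moments and then of the tail of the maximum,
and Rademacher signs for centering. Their later version for Grand Lebesgue Spaces \cite{OS2}, recalled
in \cite{OS3}, obtains path continuity from the Borel--Cantelli lemma and keeps the moment asymptotics and the
random signs. In these probability examples the values are bounded in some $L_{p_0}, \ p_0 > 1,$ and the maximum still
belongs to every $L_p$ with $p < p_0.$

\vspace{3mm}

{\bf Our aim is to prove the theorem of \cite{OS1} by one elementary construction, which works for every $\Phi$
and for both a probability measure and an infinite measure.}

\vspace{3mm}

From \cite{OS1} we keep the idea of indexing disjointly supported functions by a convergent sequence.
The simplification is to fix the maximum first and to cut it into pieces afterwards. Its distribution is
then known from the start, so no moment or tail asymptotics are needed. An odd function gives centered pieces,
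and disjointness alone gives continuous paths. Cutting up a non-integrable function is
itself a textbook device, used to show that a uniformly integrable sequence need not have an integrable majorant.

\vspace{4mm}

{\sc Notations and definitions.}

\vspace{3mm}

{\bf A.} A {\it Young function} is an even convex function $\Phi: \mathbb{R} \to [0,\infty)$ which vanishes at $0$ and is
strictly increasing on $[0,\infty).$ We write $\Psi \ll \Phi$ if $\Psi(\lambda u)/\Phi(u) \to 0$ as $u \to \infty$
for every $\lambda > 0.$

\vspace{3mm}

{\bf B.} As in \cite{OS1}, the measure ${\bf P}$ may be infinite, and ${\bf E}$ denotes the integral with respect to it. We use
\begin{equation}\label{space}
{\bf P}(dx) = \tfrac12 \, dx \qquad \mbox{on} \quad \Omega = [-1,1] \quad \mbox{or on} \quad \Omega = \mathbb{R}.
\end{equation}
In the first case ${\bf P}(\Omega) = 1,$ and in the second ${\bf P}(\Omega) = \infty.$

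\vspace{3mm}

{\bf C.} The Orlicz space $Or(\Phi)$ carries the Luxemburg norm
$$
\|\xi\|_{Or(\Phi)} = \inf \{ k > 0: \ {\bf E}\, \Phi(\xi/k) \le 1 \}, \qquad \inf \emptyset = \infty.
$$

\section{Main result.}

{\bf Theorem.} {\it Let $\Phi$ be any Young function, and let $(\Omega, {\bf P})$ be either of the spaces \eqref{space}.
There are an infinite compact set $T \subset [0,1],$ with the usual distance, and a process $\theta(t), \ t \in T,$ on $\Omega$
with the following properties.

\vspace{2mm}

{\bf A.} The process is centered, and all its paths are continuous.

\vspace{2mm}

{\bf B.} It is continuous in $Or(\Phi),$ and $\|\theta(t)\|_{Or(\Phi)} \le t$ for $t \in T,$ so that \eqref{values} holds.

\vspace{2mm}

{\bf C.} For every Young function $\Psi,$
$$
\Big\| \sup_{t \in T} |\theta(t)| \Big\|_{Or(\Psi)} = \infty.
$$

In particular, $H$ is false on both spaces: take $\Phi(u) = u^2$ and $\Psi(u) = |u|^{3/2},$ for which $\Psi \ll \Phi.$}

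\vspace{3mm}

{\bf Proof.}

\vspace{2mm}

{\bf 1.} Choose points $1 = t_1 > t_2 > \ldots \to 0$ such that
\begin{equation}\label{cut}
\int_{t_{n+1}}^{t_n} \Phi(x^{-2}) \, dx \le 1, \qquad n = 1, 2, \ldots
\end{equation}
For $\Phi(u) = u^2$ the points $t_n = n^{-1/3}$ will do, since each integral equals $1/3.$ For general $\Phi,$ the integrand is
bounded on each interval $[1/(m+1), 1/m],$ so it suffices to divide each of these intervals into finitely many short enough parts.

Put $T = \{0, t_1, t_2, \ldots\}.$ This set is compact, and $0$ is its only non-isolated point. Define $\theta(0,x) = 0$ and
\begin{equation}\label{process}
\theta(t_n, x) =
\begin{cases}
1/x, & t_{n+1} < |x| \le t_n, \\
0, & \mbox{otherwise.}
\end{cases}
\end{equation}

\vspace{2mm}

{\bf 2.} Each $\theta(t, \cdot)$ is bounded, odd and zero outside $[-1,1],$ hence centered. Each path $\theta(\cdot, x)$ is non-zero at no
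more than one point of $T,$ and such a point is isolated, so the path is continuous. This proves {\bf A.}

\vspace{3mm}

{\bf 3.} Since $1/(x t_n) \le x^{-2}$ for $0 < x \le t_n,$ condition \eqref{cut} gives
$$
{\bf E}\, \Phi\Big( \frac{\theta(t_n)}{t_n} \Big) = \int_{t_{n+1}}^{t_n} \Phi\Big( \frac{1}{x t_n} \Big) \, dx \le 1.
$$
Thus $\|\theta(t)\|_{Or(\Phi)} \le t$ on $T.$ In particular $\theta$ is continuous in $Or(\Phi)$ at $0,$ the only point that needs
checking. This proves {\bf B.}

\vspace{3mm}

{\bf 4.} By \eqref{process}, the maximum $M = \sup_{t \in T} |\theta(t)|$ equals $1/|x|$ for $0 < |x| \le 1.$
By convexity, $\Psi(u) \ge \Psi(1)\, u$ for $u \ge 1.$ Hence for every $k > 0$
$$
{\bf E}\, \Psi(M/k) \ge \frac{\Psi(1)}{k} \int_0^{\min(1, 1/k)} \frac{dx}{x} = \infty.
$$
This proves {\bf C} and the theorem. \hfill $\Box$

\vspace{4mm}

{\bf Remark 1.} On $\Omega = [-1,1]$ the maximum may have {\it any} prescribed distribution $\mu$ on $[0,\infty),$ with {\bf A} and
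{\bf B} still valid. Let
$$
f(x) = \inf \{ z \ge 0: \ \mu((z,\infty)) \le x \}, \qquad 0 < x \le 1.
$$
This function is finite and non-increasing. Replace $x^{-2}$ by $f(x)/x$ in \eqref{cut}, and $1/x$ by
${\rm sign}(x) f(|x|)$ in \eqref{process}. The subdivision argument and steps 2 and 3 apply as before, and $M = f(|x|)$ has distribution $\mu.$

\vspace{3mm}

{\bf Remark 2.} The theorem also holds with $T = [0,1]:$ extend $\theta$ linearly in $t$ to each segment $[t_{n+1}, t_n].$
The process stays centered and its maximum is unchanged. Every path is piecewise linear and vanishes near $0,$ and
{\bf B} follows from the triangle inequality.

\vspace{3mm}

{\bf Remark 3.} For an infinite measure, the definition of $\Psi \ll \Phi$ in \cite[Section 3]{O} also requires
$\Psi(\lambda u)/\Phi(u) \to 0$ as $u \to 0.$ The theorem refutes this version of $H$ too: take
$\Phi(u) = u^2 + u^4$ and $\Psi(u) = |u|^3.$

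\vspace{3mm}

{\bf Remark 4.} It is stated in \cite[Section 1]{OS1} that an almost surely continuous field satisfying \eqref{values} must satisfy
\eqref{max} for at least one Young function $\Psi \ll \Phi.$ Young functions are convex there, as they are here, so part {\bf C}
shows that this weaker statement also fails.

\end{document}
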